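# Word Length of Boolean Threshold Elements in Relation to the Number of Corrections

Claude

*Autonomous unpublished manuscript*

Boolean patterns separable by $n$ integer weights of magnitude at most $W\le 2^{\sqrt n}$ are presented by a teacher who knows the current classifier. Every training rule with at most $T$ corrections, $n\le T\le 2^n$, is shown to need $\log R-2\log\log 4R-O(1)$ bits per weight, where $R=nW/\log T$. This holds for all representations and uses no unproved assumption. Hence, among rules with polynomially many corrections, error correction with limited weights has the least memory, up to $O(\log\log nW)$ bits per weight. If auxiliary memory and time are free and $T\ge 2n\log 4nW$, the bound is attained up to $O(\log\log 4R)$ bits. For randomized polynomial time, integer weights up to $(\frac14+\eta)nW$ suffice for every fixed $\eta>0$. The constant $\frac14$ is optimal if $W$ is a fixed positive power of $n$ and shortest lattice vectors are hard to approximate within polynomial factors.

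## 1. INTRODUCTION

A digital threshold element needs enough bits to hold its final weights, and also enough bits to find them. Schoenborn and Stanke [13] compared these two demands. If $n$ integer weights of magnitude at most $W$ realize a Boolean threshold function, their algorithm converges with weights limited to about $nW/2$. Training is thus given about $\log n$ additional bits per weight. Modern methods for binary weights likewise keep longer hidden weights during training [2, 4]. The question treated here is whether every method needs these bits.

Counting functions cannot decide this, since there are at most $(2W+1)^n$ of them. Indeed they can be tried one after another with no additional bit, at the price of exponentially many corrections.

Pitt and Valiant [12] proved that training is NP-hard when the weights must stay in $\{0,1\}$. Angluin [1] and Hanneke, Livni and Moran [8] related the number of corrections to the family of classifiers in use. By [8], majority votes of $O(n)$ threshold functions give an optimal number up to a constant factor. The memory bounds of [3, 5] concern one pass over a short sample and do not apply when an arbitrary polynomial number of corrections is allowed. Garg et al. [6] used one-way functions to construct special tasks for which efficient learning requires large models. For threshold functions with bounded integer weights and polynomially many corrections, we know of no earlier representation-independent bound beyond counting.

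Part 2 fixes the model. Part 3 shows that almost all of the additional bits are necessary in worst-case training. Part 4 gives a nearly matching rule for longer training, with free auxiliary memory and time. Part 5 shows that one bit of the interval in [13] can be saved in polynomial time and, under a lattice assumption and for $W$ a power of $n$, that asymptotically no more can be saved. Majority functions serve as an example in part 6.

## 2. TRAINING RULES AND WORD LENGTH

Logarithms written $\log$ are binary, and $n$ is always sufficiently large. The number $n$ includes the threshold weight. A pattern is extended by the component $1$ and multiplied by its class sign, which gives a vector $y\in\{-1,1\}^n$. Thus $y$ and $-y$ are the same pattern with opposite classes. Put

$$\mathcal W=\{w\in\mathbb Z^n:\ |w_i|\le W\}.$$

**Definition 1.** A *classifier* is a set $H\subseteq\{-1,1\}^n$ containing no pair $y,-y$. Its elements are the patterns it treats correctly. A weight vector $h$ defines the classifier $\{y: hy>0\}$.

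**Definition 2.** A *training rule* selects its current classifier from a fixed family $\mathcal H$, depending on the patterns seen so far. A *correction* occurs when a pattern outside the current classifier is presented. The rule has *correction bound* $T$ if there are at most $T$ corrections whenever some $w\in\mathcal W$ satisfies $wy\ge1$ for all presented patterns. Its *word length* is

$$B=\frac1n\log|\mathcal H|.$$

It works in the *interval* $w_g$ if $\mathcal H$ is given by integer vectors with $|h_i|\le w_g$.

This is the mistake-bound model [9]. Randomized rules are admitted, but the teacher may see the current classifier. For them we demand only that, for each $w$ and each teacher consistent with $w$, the bound $T$ holds with probability at least $\frac12$.

A device whose classifier is determined by $S$ stored bits has $S\ge nB$. Lower bounds for $B$ therefore cover floating point weights, coded weights and multilayer networks. They remain valid if additional memory is used only for computing the corrections.

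The algorithm of [13] starts with $h=0$. At a correction it adds $y$ and limits each weight to $[-\alpha W,\alpha W]$, for an integer $\alpha>n/2$. Each correction lowers $|h-\alpha w|^2$ by at least $2\alpha-n$, so

$$w_g=\alpha W,\qquad T\le \frac{n\alpha^2W^2}{2\alpha-n}. \tag{1}$$

For $\alpha\le n$ its entire memory is at most $\log nW+O(1)$ bits per weight. Throughout we write

$$R=\frac{nW}{\log T}. \tag{2}$$

## 3. LOWER BOUND OF WORD LENGTH

**Theorem 1.** Let $1\le W\le2^{\sqrt n}$ and $n\le T\le2^n$. Every training rule with correction bound $T$ satisfies

$$B\ge\log R-2\log\log4R-C, \tag{3}$$

where $C$ is an absolute constant. For $W=1$ and odd $n$ this remains true if the correction bound is required only for $w\in\{-1,1\}^n$.

The proof counts probability distributions on $\mathcal W$ instead of its elements. A rule needs a suitable classifier for every distribution, and one classifier can serve only a small share of the distributions constructed below.

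Put $\varepsilon=1/(4T)$. For a distribution $\mu$ on $\mathcal W$ let

$$Y(\mu)=\{y:\ \mu(wy\le0)\le\varepsilon\}.$$

The first lemma is Angluin's approximate fingerprint argument [1].

**Lemma 1.** For every $\mu$, some $H\in\mathcal H$ contains $Y(\mu)$.

*Proof.* Otherwise a teacher can always present a pattern of $Y(\mu)$ outside the current classifier, and so cause $T+1$ corrections. An independent $w$ drawn from $\mu$ is consistent with all these patterns with probability at least $1-(T+1)\varepsilon>\frac12$. Some fixed $w$ then has the same property. The teacher who stops before any pattern inconsistent with this $w$ violates the correction bound. ∎

**The distributions.** Put

$$\ell=\lceil\log4R\rceil,\qquad D=\max\Big(1,\Big\lfloor\frac{n}{\ell^2\log T}\Big\rfloor\Big),\qquad b=2\ell D. \tag{4}$$

Let $N$ be the largest multiple of $b$ with $r=n-N\ge b+6+\lceil\log W\rceil$. Our assumptions give $R\ge W$, $\ell=O(\sqrt n)$ and $b\le2\ell+2n/(\ell\log T)$. Since $r\le 2b+6+\ell$, it follows that

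$$N>0,\qquad r\ell=O(n). \tag{5}$$

The last $r$ weights are fixed as $\min(2^{j-1},W)$, $j=1,\dots,r$, except that the last is lowered by $1$ if their sum is even. Their sum is then odd and at least $(b+5)W$. Each is at most one more than the sum of its predecessors, so every integer between $0$ and the total is a subset sum. Consequently a choice of signs on these components produces any odd integer of magnitude at most $(b+5)W$.

The first $N$ weights depend on a pair $(m,P)$.

- The vector $m\in\mathbb Z^N$ has entries divisible by $4$, with $|m_i|\le W-1$. The indices are sorted by $m_i$, ties being broken by index, and cut into consecutive *blocks* of size $b$.
- The partition $P$ divides each block into $D$ *groups* of size $2\ell$. The groups of a block are numbered $1,\dots,D$ in the order of their least elements. The number of the group containing $i$ is denoted by $c(i)$.

Draw a level $\theta\in\{1,\dots,D\}$ uniformly and independently for each block, and within that block set

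$$w_i=\begin{cases}m_i+1&\text{if } c(i)\le\theta,\\ m_i-1&\text{if } c(i)>\theta.\end{cases} \tag{6}$$

This defines a distribution $\mu_{m,P}$ on $\mathcal W$. For $W=1$ and odd $n$, the number $r$ is odd and all weights are $\pm1$.

**Lemma 2.** If one classifier contains both $Y(\mu_{m,P})$ and $Y(\mu_{m',P'})$, then $m=m'$, and at most $2D\ln4T$ groups of $P'$ are not groups of $P$.

*Proof.* Let $w,w'$ denote the first $N$ weights under the two distributions. There cannot be a $z\in\{-1,1\}^N$ and an odd $a$ with $|a|\le(b+5)W$ such that $zw$ lies on one fixed side of $a$ and $zw'$ on the other, each with probability at least $1-\varepsilon$. For we could complete $z$ to a pattern $y$ whose last $r$ components contribute $-a$, and the classifier would contain both $y$ and $-y$.

Call $z$ *balanced for* $P$ if the indices can be paired within the groups of $P$ so that each pair has opposite signs. Then always

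$$zw=zm,\qquad |zm|\le bW. \tag{7}$$

The equality holds because $w-m$ is constant on groups. For the inequality, each block contains $b/2$ pairs, and the spreads $\max m_i-\min m_i$ of the blocks add up to at most $2W$.

Suppose $m\ne m'$. Choose a pairing within the groups of $P$ and another within those of $P'$. The union of two perfect matchings is bipartite, so some $z$ is balanced for both partitions. If $zm\ne zm'$, one of the values $a=zm\pm1$ gives the excluded situation. If $zm=zm'$, reverse the sign of $z$ at an index with $m_i\ne m_i'$, obtaining $\tilde z$. Then

$$|\tilde zm-\tilde zm'|\ge8,\qquad |\tilde zw-\tilde zm|=|\tilde zw'-\tilde zm'|=2,$$

and one of the values $a=\tilde zm\pm3$ gives the excluded situation. Hence $m=m'$, and the blocks coincide.

Let $c'$ be the numbering for $P'$. In each group of $P$, pair an index of least $c'$ with another index of greatest $c'$, and pair the rest arbitrarily. In every pair give $+1$ to the index with smaller $c'$ and $-1$ to the other, breaking ties arbitrarily. The resulting $z$ is balanced for $P$, so $zw=zm$.

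Each pair contributes $0$ or $2$ to $z(w'-m)$. If all contributions vanish, then in every block the set $\{i:c'(i)\le\theta\}$ is a union of groups of $P$. Call a level *bad* if this set is not such a union, and let block $j$ have $k_j$ bad levels. Taking $a=zm+1$ shows that

$$\varepsilon<\Pr(zw'=zm)\le\prod_j\Big(1-\frac{k_j}D\Big)\le\exp\Big(-\frac1D\sum_jk_j\Big).$$

Thus there are fewer than $D\ln4T$ bad levels in all. Level $0$ is never bad. If neither $\theta-1$ nor $\theta$ is bad, group $\theta$ of $P'$ is a union of groups of $P$, and by its size it is one of them. The lemma follows. ∎

*Proof of Theorem 1.* Say that $H$ *serves* $(m,P)$ if it contains $Y(\mu_{m,P})$. Fix one pair served by $H$. By Lemma 2, any other such pair is determined by the groups of $P$ that it retains and by the values $c'(i)$ on at most $2b\ln4T$ remaining indices. Hence $H$ serves at most

$$2^nD^{2b\ln4T}\le2^{9n} \tag{8}$$

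pairs. This inequality is trivial for $D=1$. For $D>1$ it follows from (4), $\log D\le\ell$ and $\ln4T\le2\log T$.

There are at least $(W/4)^N$ vectors $m$. Since $D!\le D^D\le2^b$, the number of partitions of one block is

$$\frac{b!}{((2\ell)!)^D\,D!}\ge\frac{(b/e)^b}{(2\ell)^b\,2^b}=\Big(\frac D{2e}\Big)^b.$$

By Lemma 1 every pair is served, so

$$nB\ge N\log\frac{WD}{8e}-9n.$$

Finally $R/(2\ell^2)\le WD\le R$. By (5), replacing $N$ by $n$ costs only $O(n)$, and (3) follows. ∎

**Corollary 1.** Let $c\ge1$ be fixed and $W\le2^{\sqrt n}$. Every rule with correction bound at most $(nW)^c$ needs

$$n\,\big(\log nW-3\log\log nW-O_c(1)\big)$$

bits of memory. No such rule saves more than $3\log\log nW+O_c(1)$ bits per weight over the algorithm in (1).

## 4. EXCHANGE BETWEEN WEIGHT INTERVAL AND CORRECTIONS

Inequality (3) leaves room to save about one bit per weight each time the number of corrections is squared. This rate is attained by ordinary threshold elements.

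**Theorem 2.** Let $2n\log4nW\le T\le2^n$. With unrestricted auxiliary memory and time, there is a deterministic rule with correction bound $T$ and

$$w_g\le20R\log4R. \tag{9}$$

The rule is a variant of halving [9]. Its weight vector is a most probable sum of a few random weight vectors that are still admissible.

**Lemma 3.** Let $\mu$ be a distribution on $\mathcal W$, let $t\ge1$ be an integer, and let $\Lambda^t\ge(2tW+1)^n$. Then there are an integer $1\le k\le t$ and a distribution $\nu\le\Lambda\mu$ such that $h=k\,\mathrm E_\nu w$ is an integer vector.

*Proof.* Let $w^1,w^2,\dots$ be independent with distribution $\mu$. Put

$$p_k=\max_h\Pr(w^1+\dots+w^k=h),\qquad p_0=1.$$

Then $p_t\ge(2tW+1)^{-n}\ge\Lambda^{-t}$, so $p_k\ge p_{k-1}/\Lambda$ for some $1\le k\le t$. Let $h$ attain $p_k$, and let $\nu$ be the distribution of $w^1$ given that the sum of the first $k$ vectors is $h$. Then $\nu(w)\le\mu(w)p_{k-1}/p_k\le\Lambda\mu(w)$. By symmetry, $h=k\,\mathrm E_\nu w$. ∎

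*Proof of Theorem 2.* First let $T\ge(2nW)^4$. Put $\Lambda=\sqrt T$ and $t=\lceil10n\log(4R)/\log T\rceil$. Then $tW\le20R\log4R$ and

$$\Lambda^t\ge(4R)^{5n}\ge(2tW+1)^n.$$

At each step let $\mu$ be uniform on the members of $\mathcal W$ consistent with the previous corrections, and use the vector $h$ of Lemma 3. It satisfies $|h_i|\le tW$.

If $hy\le0$, then $q=\nu(wy\le0)$ satisfies $0\ge\mathrm E_\nu wy\ge(1-q)-qnW$. Therefore the correction removes at least the fraction $1/(\Lambda(nW+1))$ of the consistent vectors. One vector is never removed, so the number of corrections is at most

$$\Lambda(nW+1)\,n\ln(2W+1)\le4n^2W^2\sqrt T\le T.$$

Now let $T<(2nW)^4$. Here we use cutting planes, following Maass and Turán [11]. Start with the body $K=[-2W,2W]^n$. Let $u$ be its centroid and $h$ an integer vector nearest to $nu$. If $hy\le0$, then $uy\le\frac12$, and we replace $K$ by $K\cap\{v:vy\ge\frac12\}$.

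By Grünbaum's theorem [7], a halfspace whose interior misses the centroid of a convex body contains at most $1-1/e$ of its volume. The cube of side $1/n$ centred at $w$ always remains in $K$. Hence there are at most $2n\log4nW$ corrections.

The interval is $2nW=2R\log T$. From $\log T\le4\log2R+4\log\log T$ we get $\log T\le8\log2R$ for large $n$, which gives (9). ∎

**Corollary 2.** Let $W\le2^{\sqrt n}$ and $2n\log4nW\le T\le2^n$, and let auxiliary memory and time be free. The least word length and the least interval for correction bound $T$ satisfy

$$B=\log R+O(\log\log4R),\qquad \frac{c_0R}{\log^24R}\le w_g\le20R\log4R, \tag{10}$$

with an absolute constant $c_0>0$.

The lower bound for $w_g$ follows from (3) and $B\le\log(2w_g+1)$.

## 5. WEIGHT INTERVAL FOR POLYNOMIAL COMPUTING TIME

For $W$ polynomial in $n$, Theorem 2 reaches any fixed positive fraction of $nW$ with polynomially many corrections. We now restrict the computing time as well.

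**Definition 3.** A rule is *efficient* if it is a randomized algorithm that outputs its integer weights and, for each $w\in\mathcal W$ and each teacher consistent with $w$, has correction number and total computing time bounded by a fixed polynomial in $n,W$ with probability at least $\frac12$. Auxiliary memory is allowed.

**Lattice assumption.** Consider a nonsingular integer matrix $M$ and a positive integer $\rho$, of total length $\sigma$ bits. For no constant $c$ can a randomized polynomial-time algorithm distinguish, with bounded error, whether the lattice generated by the columns of $M$ has a nonzero vector of length at most $\rho$, or has none of length at most $\sigma^c\rho$.

Worst-case hardness within polynomial factors is the usual assumption of lattice cryptography. In [14] such an assumption is applied to a different problem, the random symmetric perceptron.

**Theorem 3.** Let $0<\eta<\frac14$ be fixed.

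(a) There is an efficient rule with $w_g\le(\frac14+\eta)nW$ for all $W$.

(b) Let $W=\lceil n^\omega\rceil$ for a fixed rational $\omega>0$. Under the lattice assumption, no efficient rule has $w_g\le(\frac14-\eta)nW$ for all large $n$.

Below, $\|x\|$ is the distance from the real number $x$ to the nearest integer. The constant $\frac14$ is its mean value.

### 5.1. Proof of (a)

We may take $\eta$ rational. Put $\alpha=(\frac14+\frac\eta2)n$. Choose $\delta$, the reciprocal of an integer, so small that

$$(\tfrac14+3\delta)n\le(1-\delta)^2\alpha, \tag{11}$$

and put $s=4/\delta^2$.

A *helper* holds a vector $u$ in a box $Q\subseteq[-W,W]^n$, starting at a vertex. Given a pattern with $uy\le1-\delta$, it replaces $u$ by the point of $Q$ nearest to $u+\delta y/n$. If the target $w$ lies in $Q$, this lowers $|u-w|^2$ by at least $\delta^2/n$, by the argument of [13]. A helper is discarded after more than $4n^2W^2/\delta^2$ updates. Thus it is never discarded if $w\in Q$.

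The procedure TRAIN($F$), for $F\subseteq\{1,\dots,n\}$, has a main helper for the box in which all components outside $F$ vanish. For every $s$-element set $J\subseteq F$ and all signs $(\gamma_i)_{i\in J}$, it has a further helper, with the additional conditions $\gamma_iu_i\ge1$ for $i\in J$. The following steps are repeated.

1. If the main helper has been discarded, return.
2. Choose a maximal family of surviving further helpers with disjoint sets $J$. Let $U$ be the uncovered part of $F$. If $|U|>\delta n$, call TRAIN($(F\setminus U)\cup I$) in turn for all $I\subseteq U$ of size $s-1$, and then return.
3. Otherwise let $u^1,\dots,u^k$ be the vectors of the chosen helpers and the main helper. Find $\tau_j\in[(1-\delta)\alpha/k,\alpha/k]$ such that $v=\sum_j\tau_ju^j$ satisfies $\sum_i\|v_i\|\le(\frac14+3\delta)n$. Output an integer vector $h$ nearest to $v$.
4. At a correction, update one of these helpers with $u^jy\le1-\delta$.

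To carry out step 3, draw the $\tau_j$ uniformly and independently. Since $k\le2n/s$, their intervals have length at least $\delta s/8$. For a covered index $i$, some $|u_i^j|\ge1$. Given the other coefficients, $v_i$ is then uniform on an interval of at least that length, so $\mathrm E\|v_i\|\le\frac14+\frac\delta2$. The set $U$ contributes at most $\delta n/2$, and the indices outside $F$ contribute nothing.

By Markov's inequality, $\sum_i\|v_i\|\le(\frac14+2\delta)n$ with probability at least $\delta$. The remaining slack permits rounding the $\tau_j$ to $O(\log nW)$ digits. Draws are repeated until one succeeds.

Step 4 is possible because $hy\le0$ and (11) imply $vy\le(1-\delta)\sum_j\tau_j$. Moreover $|h_i|\le\alpha W+\frac12\le(\frac14+\eta)nW$.

Start with $F=\{1,\dots,n\}$. Each recursive call reduces $|F|$ by at least $\delta n/2$, so there are $n^{O(s/\delta)}$ calls. Each has $n^{O(s)}$ helpers. The number of corrections and the expected time are therefore polynomial.

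It remains to see that the initial call never returns. Suppose $w$ vanishes outside $F$. Then the main helper survives. In step 2, $w$ has fewer than $s$ nonzero components in $U$, since otherwise a surviving helper could be added to the family. So if recursive calls are made, the set of one of them again contains the support of $w$. By induction on $|F|$, that call never returns. ∎

### 5.2. Proof of (b)

The lattice problem is first brought into a form with small coefficients. Guessing one coefficient modulo a prime is a device from [10].

**Lemma 4.** There is a fixed power $d$ of $\sigma$ with the following property. Given a lattice instance and a prime $p\le2^\sigma$, one can construct, in time polynomial in $\sigma$ and $p$, at most $\sigma p$ systems $Gx=0$. Each has unknowns $x_0,\dots,x_{d-1}$, at most $d$ equations, and integer coefficients of magnitude at most $2$. Furthermore:

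(i) If some nonzero lattice vector has length at most $\rho$, one system has an integer solution $x^*$ with $x_0^*=1$ and $|x^*|_\infty\le d$.

(ii) If none has length at most $2p\sigma\rho$, every integer solution with $|x|_\infty<p$ of every system has $x_0=0$.

*Proof.* For an index $i$ and a residue $1\le a<p$, consider

$$u=M\xi,\qquad \xi_i=p\zeta+ax_0.$$

The coefficients $\xi$ of a shortest vector are not all divisible by $p$. So in case (i) some choice of $i,a$ admits an integer solution with $x_0=1$ and $|u|\le\rho$.

Substitute binary expansions with unknown digits. Use $\lceil\log(\rho+1)\rceil$ digits for each $u_j$, and polynomially many for each $\xi_j$ and for $\zeta$. By Cramer's rule, the above solution can be written with digits in $\{0,\pm1\}$.

In each resulting equation $\sum_jb_jx_j=0$, write $b_j=\sum_l2^lb_{jl}$ with $b_{jl}\in\{0,\pm1\}$. Replace it by the equations

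$$\sum_jb_{jl}x_j+c_l=2c_{l+1},$$

where the carries $c_l$ are new unknowns, except that the first and last are zero. These equations imply the original one. For the above solution, the carries are integers bounded by the number of unknowns. Adding unused unknowns to reach $d$ proves (i).

An integer solution with $x_0\ne0$ and $|x|_\infty<p$ has $\xi_i\not\equiv0\pmod p$ and $|u_j|\le2p\rho$. It therefore gives a nonzero lattice vector of length at most $2p\sigma\rho$. This proves (ii). ∎

Take $n=d^{\lceil10+4/\omega\rceil}$, so that $W\ge d^4$, and a prime $p$ with $n^3W<p\le2n^3W$. These numbers are polynomial in $\sigma$. For each system we construct a teacher. The $n$ components are divided into a scale part and a main part.

**The scale part.** Put $k=\lceil\log W\rceil$. Use one component of weight $1$ and $k+1$ pairs of components, the two members of a pair having equal weight. The weights of the pairs are $(q_1,\dots,q_{k+1})=(1,2,\dots,2^{k-1},W)$. Write $q_j-1=\sum_{l\in S_j}q_l$ with $S_j\subseteq\{1,\dots,j-1\}$.

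Consider the following sign vectors $g$. The first has $+1$ on the single component. For each $j$, another has $-1$ there, $(1,1)$ on pair $j$, and $(-1,-1)$ on the pairs in $S_j$. Each is taken in two versions, with all remaining pairs equal to $(1,-1)$ or all equal to $(-1,1)$. Every $g$ has inner product $1$ with the stated weights.

Let $h$ be any weight vector, and let $\tau$ be the least inner product of its scale part with these $g$. Let $X_j$ be its sum on pair $j$. Averaging the two versions shows that its single component is at least $\tau$, and then that $X_j\ge2\tau+\sum_{l\in S_j}X_l$. By induction $X_j\ge2\tau q_j$. The last pair gives

$$\tau\le|h|_\infty/W. \tag{12}$$

**The main part.** Its components correspond to the rows of a matrix $A$ with $d$ columns. The rows are:

- $d^4$ copies of each unit vector, called *balancing rows*;
- $N$ independent rows $a_i$, uniform in $\{-d^2,\dots,d^2\}^d$;
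- $d$ further rows, each a unit vector or zero, making all column sums even.

The number $N=(1-o(1))n$ is chosen to give $n$ components in total. In case (i), $Ax^*$ together with the scale weights forms a target in $\mathcal W$.

**Lemma 5.** In case (ii), with probability at least $1-e^{-\sqrt n}$, all real $v$ with $Gv=0$, $v_0\ge1/(4d)$ and $|v|_\infty\le3n^2W$ satisfy

$$\sum_{i=1}^N\|a_iv\|\ge\Big(\frac14-\frac3d\Big)N. \tag{13}$$

*Proof.* Fix $v$ and an integer $1\le j\le d$. Some component of $jv$ is at distance at least $1/(4d)$ from the integers. Otherwise the nearest integer vector $x$ would satisfy $Gx=0$, $x_0\ne0$ and $|x|_\infty<p$. Summing a geometric series in that component gives $|\mathrm E\cos(2\pi j\,a_iv)|\le1/d$. The Fourier series

$$\|x\|=\frac14-\frac2{\pi^2}\sum_{j\text{ odd}}\frac{\cos2\pi jx}{j^2}$$

now yields $\mathrm E\|a_iv\|\ge\frac14-\frac1d$. By Hoeffding's inequality, the sum in (13) is below $(\frac14-\frac2d)N$ with probability at most $e^{-8N/d^2}$.

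The admissible vectors $v$ contain a net of mesh $d^{-4}$ in the maximum norm with $e^{O(d\log n)}$ points. Take a union bound over this net. Passing to a neighbouring net point changes each $a_iv$ by at most $1/d$. ∎

**Lemma 6.** Let $h$ be an integer vector with $|h|_\infty\le nW$ and main part $h^A$. Let $v$ minimize

$$E=\sum_i\kappa_i|e_i|,\qquad e=h^A-Av,$$

subject to $Gv=0$, where $\kappa_i=\frac12$ on balancing rows and $\kappa_i=1$ elsewhere. Then $|v|_\infty\le3n^2W$. For $\beta\in\{0,2\}$ one can compute in polynomial time a sign vector $y^\beta$ with

$$y^\beta Ax=\beta x_0\ \text{ whenever } Gx=0,\qquad y^\beta h^A\le\beta v_0-\Big(1-\frac6d\Big)E. \tag{14}$$

*Proof.* Comparison with $v=0$ gives $E\le n^2W$. The balancing rows then give $|v|_\infty\le nW+2E\le3n^2W$.

Linear programming duality supplies $z$ and $\lambda$ with

$$A^{\mathsf T}z=G^{\mathsf T}\lambda,\qquad |z_i|\le\kappa_i,\qquad z_ie_i=-\kappa_i|e_i|.$$

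A non-balancing row with $|z_i|<1$ has $e_i=0$. Any $d+1$ such rows are linearly dependent. Moving along dependencies, we leave at most $d$ of them, without changing $A^{\mathsf T}z$ or $ze=-E$. Set their entries of $z$ to $1$. This preserves $ze$ and changes each component of $A^{\mathsf T}z$ by at most $2d^3$.

Let $\lambda'$ be a nearest vector to $\lambda$ with even integer entries. The even vector

$$f=G^{\mathsf T}\lambda'+(\beta,0,\dots,0)$$

differs from $A^{\mathsf T}z$ by at most $2d^3+2d+2\le3d^3$ in each component. Distribute each difference equally over the corresponding $d^4$ balancing rows, so that $A^{\mathsf T}z=f$. These entries change by at most $3/d$ and stay in $[-1,1]$. The product $ze$ grows by at most $6E/d$.

The column sums of $A$ and the entries of $f$ are even. Hence the sum of $z$ over each family of balancing rows is an integer with the parity of $d^4$. Replace these entries by signs with the same sum, placing the signs $+1$ at the smallest $e_i$. This does not increase $ze$. The resulting vector $y^\beta$ satisfies (14). ∎

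**Completion of the proof.** Suppose an efficient rule works in the interval $(\frac14-\eta)nW$. For its current vector $h$, choose $g$ attaining $\tau$ and form the two patterns

$$(y^0,\ g),\qquad (y^2,\ -g).$$

If $h$ misclassifies one of them, present that pattern. If $h$ treats both correctly, report a short lattice vector. Abandon the run if the rule exceeds its interval, its correction bound or its time bound. Do this for every system of Lemma 4.

In case (i), for the system with solution $x^*$, both patterns always have inner product $1$ with the target. So a report is made with probability at least $\frac12$.

In case (ii), the conclusion of Lemma 5 holds for all systems with probability $1-o(1)$. Assume this, and suppose that $h$ treats both patterns correctly. By (14),

$$\Big(1-\frac6d\Big)E<\tau,\qquad \Big(1-\frac6d\Big)E<2v_0-\tau.$$

Adding these inequalities gives $v_0>0$ and $E<2v_0$. The first inequality and (12) give $E<(\frac14-\frac\eta2)n$.

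If $v_0<1/(4d)$, the balancing rows for component $0$ give $E\ge\frac12d^4v_0\ge2v_0$, since $h$ is an integer vector. If $v_0\ge1/(4d)$, then (13) gives $E\ge(\frac14-o(1))n$. Both cases are contradictory, so no report is made.

A constant number of repetitions thus solves the lattice problem in polynomial time with the polynomial factor $2p\sigma$, contrary to the assumption. ∎

## 6. EXAMPLE: MAJORITY FUNCTIONS

Let $n$ be odd and $w\in\{-1,1\}^n$. One bit per weight stores such a function. Table 1 lists what training requires, by (1) and Theorems 1 and 2. Additive constants depending only on $c$ or $\gamma$ are omitted.

**Table 1**

| correction bound $T$ | necessary word length | sufficient word length |
|---|---|---|
| $n^c$, $c\ge2$ | $\log n-3\log\log n$ | $\log n$ |
| $2^{n^\gamma}$, $0<\gamma<1$ | $(1-\gamma)\log n-2\log\log n$ | $(1-\gamma)\log n+\log\log n$ |
| $2^{n/K}$, $1\le K\le\sqrt n$ | $\log K-2\log\log4K$ | $\log K+\log\log4K$ |

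In the first row the sufficient value is the entire memory of the algorithm. In the other rows auxiliary memory is not counted. The last row shows that a bounded number of bits per weight forces $2^{\Omega(n)}$ corrections in the worst case, whatever the rule.

## 7. SUMMARY

For worst-case training on Boolean patterns with $W\le2^{\sqrt n}$, the word length was bounded from below for all representations (3). When corrections are polynomially bounded, the memory of the algorithm in [13] is optimal up to $O(\log\log nW)$ bits per weight. With free auxiliary resources and $2n\log 4nW\le T\le 2^n$, the least interval is $nW/\log T$ up to logarithmic factors (10). For efficient rules the interval $(\frac14+\eta)nW$ suffices, and the constant is optimal for $W=\lceil n^\omega\rceil$ under the lattice assumption.

Three cases are not settled here: the least total memory for longer training such as $T=2^{n^\gamma}$, randomized rules whose classifier is hidden from the teacher, and the optimality of the constant $\frac14$ for bounded $W$.
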